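# Moment Averaging Can Make Annealing Between Product Distributions Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) estimates a partition function by following a path of distributions. Grosse, Maddison and Salakhutdinov proposed the path that averages the moments of its endpoints. They proved that, with perfect transitions and a linear schedule, it has the same asymptotic cost as the geometric path. We show that this guarantee breaks down once the transitions, or the path itself, must be computed.

With block Gibbs transitions on a fully connected restricted Boltzmann machine (RBM), the moment path between i.i.d. distributions of opposite bias needs exponential work under every schedule. The geometric path needs only linearly many sweeps. Starting from the uniform distribution, each path beats the other superpolynomially on some RBM. Finally, fix any two distinct, strictly positive i.i.d. distributions on bits and any interior point of the moment path. On bipartite graphs of sufficiently large constant degree, it is NP-hard to match that point's moments to a small constant accuracy.

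## 1. Introduction

The accuracy of annealed importance sampling (Neal, 2001) depends on the path it takes from an initial distribution to a target. In an exponential family, the geometric path interpolates the natural parameters linearly. Grosse et al. (2013) suggested interpolating the moments instead. They proved that, under a linear schedule, both paths have the same asymptotic cost, as does a spline approximation to the moment path. In their experiments on RBMs, the spline was often the more accurate choice.

Their theorem assumes that each intermediate distribution can be sampled exactly, and it does not charge for finding that distribution's parameters. Neither task is easy for a general target, but one might hope for a relative guarantee: whenever the geometric path is easy to follow, so is the moment path. We show that this is false, even when every point of the geometric path is a product distribution.

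- **Product endpoints (Theorem 1).** Between i.i.d. distributions of opposite bias on a fully connected RBM, Gibbs transitions make the moment path exponentially slower than the geometric path. No schedule avoids this, and a single fixed spline knot already causes it.
- **Uniform initial distribution (Theorem 2).** With Gibbs transitions, there are superpolynomial separations in both directions between the geometric path and the exact moment path.
- **Computing the path (Theorem 3).** For any two distinct, strictly positive i.i.d. endpoints, every fixed interior point of the moment path is NP-hard to fit on sparse RBMs. Unless NP = RP, it also cannot be sampled in polynomial time. The degree bound and the accuracy depend on the endpoints and the point.

The first two theorems need no complexity assumptions.

## 2. Annealing with Gibbs Transitions

For a graph $G$, let $\mathcal P_G$ be the family of distributions

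$$p(\mathbf x)\propto\exp\Big(\sum_i b_ix_i+\sum_{ij\in E(G)}W_{ij}x_ix_j\Big)$$

on binary variables. When $G$ is bipartite this is an RBM, and its two sides are the visible and hidden layers. The moments are the numbers $\mathbb E x_i$ and $\mathbb E x_ix_j$ for $ij\in E(G)$. The moments of any strictly positive law are matched by exactly one member of $\mathcal P_G$. That member maximizes entropy among all laws with those moments (Wainwright & Jordan, 2008).

Given $p_a,p_b\in\mathcal P_G$, the paths $\gamma_{GA}(\beta)$ and $\gamma_{MA}(\beta)$ are linear in the natural parameters and in the moments, respectively. A spline $\gamma_{MAS}$ agrees with $\gamma_{MA}$ at the endpoints and at finitely many knots, and is geometric in between. These definitions do not depend on whether a unit is coded by $\{0,1\}$ or $\{\pm1\}$.

A schedule $0=\beta_0<\dots<\beta_K=1$ selects distributions $p_k=\gamma(\beta_k)$. One run of AIS draws $\mathbf x_0\sim p_a$ and obtains $\mathbf x_k$ from $\mathbf x_{k-1}$ by a transition $T_k$ that preserves $p_k$. Its weight is $w=\mathcal Z_b\bar w_K$, where $\mathcal Z_b$ is the target's partition function and

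$$\bar w_k=\prod_{j=1}^k\frac{p_j(\mathbf x_{j-1})}{p_{j-1}(\mathbf x_{j-1})}.$$

These weights satisfy $\mathbb E[\bar w_k\,\phi(\mathbf x_k)]=\mathbb E_{p_k}\phi$ for every $\phi$. The estimate $\hat{\mathcal Z}_b$ is the average weight of $M$ independent runs.

A *sweep* resamples the hidden layer and then the visible layer. Under *Gibbs transitions*, each $T_k$ consists of a prescribed positive number of sweeps. Let $\tau$ be the total number of sweeps in a run.

For a sequence of instances and a scale $r\to\infty$, we say that a path **fails at scale $r$** if there is $c>0$ such that, for all large instances, all schedules, and all Gibbs transitions with $\tau,M\le e^{cr}$,

$$\Pr\big(\hat{\mathcal Z}_b\ge e^{-cr}\mathcal Z_b\big)\le e^{-cr}.$$

Earlier obstructions to annealing mostly concern the geometric path. They include slow mixing of tempering (Bhatnagar & Randall, 2004; Woodard et al., 2009) and exponentially large transport costs (Guo et al., 2025; Chen & Liu, 2026). Chehab et al. (2023) compare paths under exact sampling. We know of no earlier separation between $\gamma_{GA}$ and $\gamma_{MA}$ under Gibbs transitions.

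Our lower bounds use the standard comparison of a run with its time reversal (Crooks, 2000; Neal, 2001). Let $P_\to$ be the law of a run. Let $P_\leftarrow$ be the law that draws $\mathbf x_K\sim p_b$ and applies the reversals of $T_K,\dots,T_1$. A reversed sweep updates the visible layer first. Define the *overlap* $\mathcal B=\mathbb E\sqrt{\bar w_K}$.

**Lemma 1.** *For every index $k$ and every set $D$ of states,*

$$\mathcal B\le\sqrt{P_\to(\mathbf x_k\notin D)}+\sqrt{P_\leftarrow(\mathbf x_k\in D)}.\tag{1}$$

*If there is $c'>0$ such that $\mathcal B\le e^{-c'r}$ whenever $\tau\le e^{c'r}$, then the path fails at scale $r$.*

*Proof.* Cancelling transition probabilities gives $dP_\leftarrow/dP_\to=\bar w_K$. Hence $\mathcal B=\sum\sqrt{P_\to P_\leftarrow}$, summed over trajectories. Split the sum according to whether $\mathbf x_k\in D$, and apply Cauchy–Schwarz to each part to get (1).

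Subadditivity of the square root gives $\mathbb E(\hat{\mathcal Z}_b/\mathcal Z_b)^{1/2}\le\sqrt M\,\mathcal B$. Markov's inequality then gives failure with $c=c'/2$. □

## 3. Separating the Two Paths

### 3.1. Annealing Between Product Distributions

A geometric average of product distributions is a product distribution. A mixture of them is correlated, so the moment path must introduce weights that neither endpoint has. These weights can trap the sampler.

**Theorem 1.** *Fix $-1<a_0<0<a_1<1$. On the fully connected RBM with $n$ visible and $n$ hidden $\pm1$ units, let $p_a$ and $p_b$ be i.i.d. with means $a_0$ and $a_1$. Under Gibbs transitions:*

*(a) $\gamma_{GA}$ with the linear schedule has $\mathbb E\bar w_K^2\le\exp(2nC^2/K)$, where $C=\operatorname{artanh}a_1-\operatorname{artanh}a_0$.*

*(b) $\gamma_{MA}$ fails at scale $n$. So does every spline with a knot $\beta^*\in(0,1)$ that does not depend on $n$.*

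*Proof.* Along $\gamma_{GA}$, one sweep gives an exact independent sample. Thus $\log\mathbb E\bar w_K^2$ is a sum of $K$ second differences, with step $1/K$, of the log partition function. Its second derivative is at most $2nC^2$, which proves (a).

For (b), let $x$ and $y$ be the averages of the two layers. By symmetry and uniqueness,

$$\gamma_{MA}(\beta)\propto\exp\big(nJxy+nb(x+y)\big)$$

for some $J$ and $b$. Put $a=\min(|a_0|,a_1)$. The prescribed moments give

$$\mathbb E xy\ge a^2,\qquad \operatorname{Cov}(x,y)=\beta(1-\beta)(a_1-a_0)^2.$$

Since $\mathbb E[y\mid x]=\tanh(Jx+b)$, the covariance has the sign of $J$, so $J\ge0$. For fixed $J$, the mean $\mathbb E(x+y)$ is odd and strictly increasing in $b$. Hence $b$ has the sign of $\beta-\beta^\circ$, where $\beta^\circ\in(0,1)$ solves $(1-\beta^\circ)a_0+\beta^\circ a_1=0$.

*Step 1: the weights or the biases are large.* Let $s=3a/4$, and suppose that $Js+|b|\le\operatorname{artanh}s$. Concavity of $\tanh$ on $[0,\infty)$ gives, for $t\ge0$,

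$$\big(\tanh(Jt+|b|)-s\big)_+\le\rho\,(t-s)_+,\qquad \rho=\frac{(1-s^2)\operatorname{artanh}s}{s}<1.$$

The variables $x$ and $y$ have the same law, and $\operatorname{Var}(y\mid x)\le1/n$. Therefore

$$\mathbb E(|x|-s)_+\le\rho\,\mathbb E(|x|-s)_++n^{-1/2}.$$

It follows that $a^2\le\mathbb Ex^2\le s^2+2/((1-\rho)\sqrt n)$, which is false for large $n$.

So $Js+|b|>\operatorname{artanh}s$ along the whole path. Put $z=a/2$. By strict convexity of $\operatorname{artanh}$ on $[0,1)$, there is a constant $\delta>0$ with

$$Jz+|b|\ge(z/s)\operatorname{artanh}s=\operatorname{artanh}z+2\delta.\tag{2}$$

*Step 2: the biases are small in the interior.* The inequality of Griffiths et al. (1970) says that the mean total spin of a ferromagnet is concave in a uniform field $b\ge0$. This mean vanishes at $b=0$ and is at most $2n$. Its derivative is the variance of the total spin. Hence

$$4n^2\operatorname{Cov}(x,y)\le\operatorname{Var}\big(n(x+y)\big)\le 2n/|b|.$$

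For large $n$, we therefore have $|b|\le\delta/2$ for all $\beta$ between $\beta^\circ$ and $\beta^*$. For the exact path, take $\beta^*=\beta^\circ$. Together with (2), this gives

$$\begin{aligned}Jz-b&\ge\operatorname{artanh}z+\delta&&\text{for }\beta\le\beta^*,\\ Jz+b&\ge\operatorname{artanh}z+\delta&&\text{for }\beta\ge\beta^*.\end{aligned}\tag{3}$$

These conditions, like $J\ge0$, are linear in the natural parameters. They therefore hold along the spline as well.

*Step 3: the two directions do not meet.* Let $D=\{x\le-z,\ y\le-z\}$. By (3) and Hoeffding's inequality, updating either layer at any $\beta\le\beta^*$ leaves $D$ with probability $e^{-\Omega(n)}$. The same holds for $-D$ at any $\beta\ge\beta^*$. Also $p_a(D)$ and $p_b(-D)$ are $1-e^{-\Omega(n)}$.

Let $k$ be the last index with $\beta_k\le\beta^*$. Both probabilities in (1) are at most $(\tau+1)e^{-\Omega(n)}$, so Lemma 1 applies. □

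### 3.2. Annealing from the Uniform Distribution

Theorem 1 uses a biased initial distribution. From the uniform distribution, neither path dominates.

**Theorem 2.** *Consider fully connected RBMs with $n$ visible units, uniform $p_a$, and Gibbs transitions.*

*(a) For $n=N^4$, there are targets with $N$ hidden units on which $\gamma_{MA}$ fails at scale $n^{1/4}$. On these targets, one run along $\gamma_{GA}$, with $K=n^3$ linearly spaced single sweeps, estimates $\mathcal Z_b$ within $2\%$ with probability tending to one.*

*(b) There are targets with one hidden unit on which $\gamma_{GA}$ fails at scale $n$. On these targets, $\gamma_{MA}$ with the linear schedule and $K=n$ has $\mathbb E\bar w_K^2\le16$.*

[The proof is in the appendix.]

Both examples are built from stars, each with one hidden unit and two modes. On a single star, the moment path keeps both modes populated and loses only a constant factor. The geometric path abandons one of the modes. In (b), that mode carries almost all the target's mass. In (a) it carries very little, while the constant losses of the moment path multiply over $N$ stars.

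The failure of $\gamma_{GA}$ in (b) follows the familiar mechanism studied by Woodard et al. (2009). What (b) adds is a proof that moment averaging can repair it, in line with the experiments of Grosse et al.

## 4. Hardness of the Moment Path

A better sampler could handle the symmetric examples above. We now show that on other graphs the moment path between i.i.d. endpoints is intractable for all algorithms.

Fix distinct $\mu_0,\mu_1\in(0,1)$ and $\beta\in(0,1)$. Let $q_G\in\mathcal P_G$ be the point $\gamma_{MA}(\beta)$ between the i.i.d. Bernoulli$(\mu_0)$ and Bernoulli$(\mu_1)$ distributions.

**Theorem 3.** *There are constants $\Delta$ and $\epsilon>0$, depending only on $\mu_0,\mu_1,\beta$, such that the following hold when the input is a bipartite graph $G$ with $n$ vertices and maximum degree at most $\Delta$.*

*(a) It is NP-hard to output the parameters of a member of $\mathcal P_G$ whose moments are each within $\epsilon$ of those of $q_G$.*

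*(b) It is NP-hard to approximate the entropy of $q_G$ within $\epsilon n$.*

*(c) Unless NP = RP, no polynomial-time algorithm samples within total variation distance $\epsilon$ of $q_G$.*

Recovering parameters from general moments is known to be hard (Bresler et al., 2014; Montanari, 2015). Those reductions need inverse-polynomial accuracy at adaptively chosen moments. Kurkin et al. (2026) and Crognaletti et al. (2026) prove constant-accuracy hardness for moments that are hard to realize by any efficient sampler.

These results do not cover the present case. Here every edge has the same fixed, positively correlated law, and the mixture $(1-\beta)p_a+\beta p_b$ is a trivial sampler with exactly the right moments. The difficulty comes entirely from maximizing entropy.

The theorem is compatible with the tractability of ferromagnets (Jerrum & Sinclair, 1993), because positive correlations can require negative weights. Csikvári & Szegedy (2018) noted this sign change for Gaussian fields with identical edge marginals.

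### 4.1. Entropy Acts as a Spring

Let $\nu$ be the law of two coordinates under the mixture. It is symmetric, strictly positive and positively correlated. Write $\mu$ for the mean of each coordinate and $3d$ for the probability that they differ. Call a law on the vertices of a graph *feasible* if every edge has law $\nu$. Our graphs have no isolated vertices, so $q_G$ is the feasible law of greatest entropy.

A *spring* is a path $x_1,x_2,x_3,x_4$. Its *length* under a feasible law is $t=\Pr(x_1\ne x_4)$. Both ends have mean $\mu$, so $t$ determines their joint law, which we call $\pi_t$. The next lemma shows that entropy pulls the ends together.

**Lemma 2.** *There are constants $f$, $\lambda>0$ and $\omega>0$, and a conditional law $\kappa(x_2,x_3\mid x_1,x_4)$, such that $\pi_d\kappa$ is feasible and every feasible law $P$ on a spring, of length $t$, satisfies*

$$H_P(x_2,x_3\mid x_1,x_4)=f-\lambda(t-d)-\mathrm D_{\mathrm{KL}}(P\,\|\,\pi_t\kappa),\tag{4}$$

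$$\mathrm{TV}(P,\pi_t\kappa)\ge\omega\,|t-d|.\tag{5}$$

[The proof is in the appendix.]

The ends of a single edge, by contrast, must differ with probability exactly $3d$. We set these two effects against each other.

### 4.2. Encoding a Cut Problem

Let $\operatorname{mc}(\Gamma)$ be the largest fraction of the edges of a multigraph $\Gamma$ that a cut can contain. We use the following gap problem. Crognaletti et al. (2026) also reduce from a gap problem on 4-colorable graphs.

**Lemma 3.** *There is $\epsilon_0>0$ such that, for loopless multigraphs $\Gamma$ with degrees between $2$ and $60$ and $\operatorname{mc}(\Gamma)\le2/3$, it is NP-hard to distinguish:*

- *YES: $\Gamma$ is 4-colorable.*
- *NO: $\operatorname{mc}(\Gamma)\le2/3-\epsilon_0$.*

[The proof is in the appendix.]

Given $\Gamma$ and a constant $L$, build $G$ as follows. For each vertex $i$, create two *terminals* $i^+$ and $i^-$ joined by an edge. For each edge $ij$, add $L$ springs from $i^+$ to $j^-$ and $L$ springs from $j^+$ to $i^-$, all with new interior vertices.

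The graph $G$ is bipartite and has maximum degree at most $60L+1$. It has $R=2L|E(\Gamma)|$ springs, at most $R/L$ terminals, and $n\le3R$ vertices. A bar will denote an average over springs.

**Lemma 4.** *Every feasible law on $G$ has $\bar t\ge3d\,(1-\operatorname{mc}(\Gamma))$. If $\Gamma$ is 4-colorable, then $H(q_G)\ge Rf$.*

*Proof.* Put $y_i=x_{i^+}-x_{i^-}$. This variable takes each of the values $\pm1$ with probability $3d/2$. Since

$$|y_i+y_j|\le|x_{i^+}-x_{j^-}|+|x_{j^+}-x_{i^-}|,$$

the average of $\mathbb E|y_i+y_j|$ over the edges of $\Gamma$ is at most $2\bar t$.

We round in the manner of Kleinberg & Tardos (2002). Draw independent copies of $\mathbf y$, and give each vertex its first nonzero value. For an edge $ij$, let $A=\Pr(y_i=y_j\ne0)$, and let $B$ be the probability that exactly one of $y_i,y_j$ is nonzero.

Consider the first copy in which either is nonzero. If only one is, the other later receives an independent fair sign. The edge is therefore uncut with probability

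$$\frac{A+B/2}{\Pr(y_i\ne0\text{ or }y_j\ne0)}\le\frac{\mathbb E|y_i+y_j|}{6d}.$$

Averaging over edges gives $1-\operatorname{mc}(\Gamma)\le\bar t/(3d)$.

Now suppose that $\Gamma$ is 4-colored. Draw $(u,u')\sim\nu$, and independently choose two of the four colors uniformly. Set $(x_{i^+},x_{i^-})=(u,u')$ if the color of $i$ was chosen, and $(u',u)$ otherwise.

The color choice cuts each edge with probability $2/3$, and the springs of a cut edge have equal ends. Hence the ends of every spring have law $\pi_d$. Fill in the interiors using $\kappa$, independently given the terminals. The resulting law is feasible and, by (4), has entropy at least $Rf$. □

### 4.3. Completing the Reduction

*Proof of Theorem 3.* Put $g=3d\epsilon_0$. By Lemma 4, every feasible law $P$ has $\bar t\ge d$, and in the NO case it has $\bar t\ge d+g$.

For a spring $e$, let $P_e$ be its marginal, $t_e$ its length, and $D_e=\mathrm D_{\mathrm{KL}}(P_e\|\pi_{t_e}\kappa)$. Subadditivity of entropy and (4) give

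$$H(P)\le R\big(1/L+f-\lambda(\bar t-d)-\bar D\big).\tag{6}$$

In the YES case, every feasible $P$ with $H(P)\ge H(q_G)-R/L$ therefore satisfies

$$\lambda(\bar t-d)+\bar D\le2/L,\tag{7}$$

where both terms on the left are nonnegative. We choose $L$ large and then $\epsilon$ small. The constants $f,\lambda,\omega,g$ depend on neither choice.

*Part (b).* The entropy of $q_G$ is at least $Rf$ in the YES case. For large $L$, it is at most $R(f-\lambda g/2)$ in the NO case. The gap is at least $\lambda gn/6$.

*Part (c).* For large $L$, the law $q_G$ has $\bar t\le d+g/4$ in the YES case and $\bar t\ge d+g$ in the NO case. Since $\bar t$ is the mean of a statistic with values in $[0,1]$, a constant number of samples of accuracy $\epsilon\le g/8$ distinguishes the cases. This gives NP ⊆ BPP, and hence NP = RP.

*Part (a).* We first show that there is $r_0>0$, independent of $n$, such that every vector within $r_0$ of the moments $\mathbf s$ of $q_G$, coordinatewise, is the moment vector of some law.

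It suffices to perturb the component $p_a$ of the mixture. So we must realize means $m_i$ near $\mu_0$ and small edge covariances $c_{ij}$. Partition the edges of the bipartite graph $G$ into $\Delta$ matchings. For each matching, take the law with means $m_i$ and covariance $\Delta c_{ij}$ on each matched pair, with the pairs and unmatched vertices independent. This law exists when $r_0$ is small. The average of these $\Delta$ laws has the required moments.

Now let $\delta=1/(6L)$ and $\epsilon\le\delta r_0$. Suppose that $p\in\mathcal P_G$ has moments $\mathbf s'$ within $\epsilon$ of $\mathbf s$. Choose laws $Q_1$ and $Q_2$ with respective moments

$$\mathbf s+(\mathbf s'-\mathbf s)/\delta,\qquad \mathbf s+(1-\delta)(\mathbf s-\mathbf s')/\delta.$$

The law $(1-\delta)q_G+\delta Q_1$ has moments $\mathbf s'$, so $H(p)\ge(1-\delta)H(q_G)$. The law $P=(1-\delta)p+\delta Q_2$ is feasible, and

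$$H(P)\ge(1-\delta)^2H(q_G)\ge H(q_G)-R/L.$$

Let $\kappa_e$ be the conditional law, under $p$, of the interior of spring $e$ given its ends. It depends on only five parameters of $p$. We can therefore compute, to any constant precision,

$$\rho_e=\max_{x_1,x_4}\mathrm{TV}\big(\kappa_e(\cdot\mid x_1,x_4),\,\kappa(\cdot\mid x_1,x_4)\big).$$

Since $\mathrm{TV}(P,p)\le\delta$, we have $\mathrm{TV}(P_e,\pi_{t_e}\kappa_e)\le2\delta$.

In the NO case, (5) gives $\omega|t_e-d|\le2\delta+\rho_e$. Hence $\bar\rho\ge\omega g-2\delta$.

In the YES case, let $\pi_{\min}>0$ be the smallest entry of $\pi_d$. Using $\mathrm{TV}(\pi_t,\pi_d)=|t-d|$, then (5), and then Pinsker's inequality,

$$\begin{aligned}\pi_{\min}\,\rho_e&\le\mathrm{TV}(\pi_{t_e}\kappa_e,\pi_{t_e}\kappa)+2|t_e-d|\\&\le2\delta+(1+2/\omega)\,\mathrm{TV}(P_e,\pi_{t_e}\kappa)\\&\le2\delta+(1+2/\omega)\sqrt{D_e/2}.\end{aligned}$$

By (7) and Jensen's inequality, $\bar\rho=O(L^{-1/2})$. For large $L$, comparing $\bar\rho$ with $\omega g/2$ decides the instance. □

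Part (a) does not require the endpoint weights to be exactly zero. With accuracy $\epsilon/2$, it applies to any endpoints whose moments are within $\epsilon/2$ of the i.i.d. ones. These include endpoints with a sufficiently small nonzero weight on every edge.

## 5. Conclusion

The equal cost of the geometric and moment paths does not extend from perfect transitions to Gibbs transitions, even up to polynomial factors, in either direction. On sparse RBMs, the moment path can also be NP-hard to compute when the geometric path is trivial.

These are worst-case asymptotic results with unoptimized constants. They do not conflict with the gains that Grosse et al. observed on trained RBMs. We have not determined the smallest degree at which Theorem 3 holds. We also leave open whether the moment path can be NP-hard on a fully connected RBM whose geometric path is tractable.

## Appendix

### Proof of Theorem 2 from Section 3.2

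A *star* has a hidden unit $h\in\{0,1\}$ and visible units $\mathbf v\in\{\pm1\}^m$. With $S=\sum_i v_i$, its target is proportional to $e^U$, where

$$U=\theta S+h(WS-c).$$

Put $\vartheta=\operatorname{artanh}\frac12=0.5493\ldots$, so that $\log\cosh\vartheta=0.1438\ldots$. For large $m$, all our stars will satisfy

$$\theta\le0,\qquad\theta+W=\vartheta,\qquad W\le0.55,\qquad0.14m\le c\le0.15m.\tag{8}$$

In particular $|U|\le m$.

#### A star on the geometric path

Let $A=\{S\le m/5\}$. On $A$ we have $WS-c\le-0.03m$. Consider one sweep started in $A$.

- If $\beta\le1/4$, the new visible units have mean less than $0.14$, whatever the value of $h$.
- If $\beta>1/4$, then $h=1$ has probability at most $e^{-0.03m/4}$. Given $h=0$, the visible units have mean at most zero.

By Hoeffding's inequality, uniformly in $\beta$,

$$\Pr(\text{a sweep from }A\text{ leaves }A)\le\zeta:=2e^{-m/600}.\tag{9}$$

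Also $p_a(A)\ge1-\zeta$.

#### A star on the moment path

Given $h$, the visible units are i.i.d. with some mean $\alpha_h(\beta)$. Matching moments gives

$$p_\beta(h)=\frac{1-\beta}2+\beta p_b(h),\qquad\alpha_h(\beta)=\frac{\beta\,p_b(h)\alpha_h(1)}{p_\beta(h)},\qquad\alpha_h'(\beta)=\frac{p_b(h)\alpha_h(1)}{2p_\beta(h)^2}.\tag{10}$$

Thus $|\alpha_h|\le1/2$. Let $Q,Q'$ be i.i.d. laws on $\{\pm1\}^m$ with means $\alpha,\alpha'\in[-\frac12,\frac12]$. Multiplying over coordinates gives

$$\sum Q'^2/Q\le e^{4m(\alpha-\alpha')^2/3},\qquad\sum\sqrt{QQ'}\le e^{-m(\alpha-\alpha')^2/8}.\tag{11}$$

Factor the weight as

$$\bar w_k=\prod_{j\le k}\frac{p_j(h_{j-1})}{p_{j-1}(h_{j-1})}\cdot\prod_{j\le k}\frac{p_j(\mathbf v_{j-1}\mid h_{j-1})}{p_{j-1}(\mathbf v_{j-1}\mid h_{j-1})}.$$

One of $p_\beta(0),p_\beta(1)$ increases from $1/2$ and the other decreases, so the first product is at most $2$. Given the history up to and including $h_{j-1}$, the vector $\mathbf v_{j-1}$ has law exactly $p_{j-1}(\cdot\mid h_{j-1})$.

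Write $\delta_{j,h}=\alpha_h(\beta_j)-\alpha_h(\beta_{j-1})$. Applying (11) to one factor at a time gives, for every schedule,

$$\mathbb E\bar w_k^2\le4\exp\Big(\frac{4m}3\sum_{j\le k}\max_h\delta_{j,h}^2\Big),\qquad\mathcal B\le\sqrt2\exp\Big(-\frac m8\sum_{j\le K}\min_h\delta_{j,h}^2\Big).\tag{12}$$

#### Part (b)

Take one star with $m=n$, $\theta=0$ and $c=0.14m$. Then $p_b(h=0)\le e^{-0.003m}$, so $p_b(A)=e^{-\Omega(n)}$. By (9), a run along $\gamma_{GA}$ ends outside $A$ with probability at most $(\tau+1)\zeta$. Lemma 1 with $k=K$ and $D=A$ shows that $\gamma_{GA}$ fails at scale $n$.

Along $\gamma_{MA}$, (10) gives $\alpha_0=0$ and $|\alpha_1'|\le1$. With the linear schedule and $K=n$, (12) gives $\mathbb E\bar w_K^2\le4e^{4/3}<16$.

#### Part (a): the target

Take $N$ independent stars with $m=N^3$, and put $\varepsilon=1/(100N)$. Specify each star by

$$p_b(h=1)=\varepsilon,\qquad\alpha_1(1)=\frac12,\qquad\alpha_0(1)=-\frac{\varepsilon}{2(1-\varepsilon)}.$$

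Then $\theta=\operatorname{artanh}\alpha_0(1)\to0$ and

$$c=m\log\frac{\cosh\vartheta}{\cosh\theta}+\log\frac{1-\varepsilon}{\varepsilon},$$

so (8) holds for large $N$.

Every visible unit has mean zero at both endpoints and along the path (10). So the product of the stars' moment paths also matches all the moments between different stars, which are zero. By uniqueness, this product is the moment path of the fully connected RBM.

Along either path, the stars therefore evolve independently and their weights multiply.

#### Part (a): the moment path fails

By Lemma 1, it suffices to bound the overlap of one star by a constant less than one whenever $\tau\le e^{m\varepsilon^2/16}$. Note that $m\varepsilon^2=N/10^4$.

Let $k$ be the last index with $\beta_k\le1/2$, and put

$$V=m\varepsilon^2\sum_{j\le k}(\beta_j-\beta_{j-1})^2.$$

By (10), $\varepsilon/4\le|\alpha_h'|\le4\varepsilon$ on $[0,\frac12]$. If $V\ge128$, then (12) gives $\mathcal B\le\sqrt2/e<1$.

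Suppose instead that $V<128$. Then (12) bounds $\mathbb E\bar w_k^2$ by an absolute constant. Moreover,

$$\tfrac14\le p_k(h=1)=\mathbb E\big[\bar w_k\mathbf 1_{h_k=1}\big]\le\sqrt{\mathbb E\bar w_k^2\;P_\to(h_k=1)}.$$

So $P_\to(h_k=1)\ge q$ for an absolute constant $q>0$.

For $\beta>1/2$, (10) gives $\alpha_1-\alpha_0\ge\varepsilon$ and $p_\beta(1)\le p_\beta(0)$. A reversed sweep therefore moves $h$ from $0$ to $1$ with probability

$$\sum_{\mathbf v}p_\beta(\mathbf v\mid0)\,p_\beta(1\mid\mathbf v)\le\sum_{\mathbf v}\sqrt{p_\beta(\mathbf v\mid0)\,p_\beta(\mathbf v\mid1)}\le e^{-m\varepsilon^2/8}.$$

The first inequality uses $p_\beta(1\mid\mathbf v)\le\sqrt{p_\beta(1\mid\mathbf v)/p_\beta(0\mid\mathbf v)}$, and the second is (11).

Hence $P_\leftarrow(h_k=1)\le\varepsilon+\tau e^{-m\varepsilon^2/8}=o(1)$. Inequality (1) with $D=\{h=1\}$ now gives $\mathcal B\le\sqrt{1-q}+o(1)$, as required.

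#### Part (a): the geometric path succeeds

Consider one star, with $K=m^4=n^3$. Let $\sigma_\beta=p_\beta(\cdot\mid A)$. We use three facts.

1. A sweep at $\beta$ changes $\sigma_\beta$ by at most $\zeta$ in total variation. Indeed, the resulting law is at most $p_\beta/p_\beta(A)$ pointwise, by invariance, and has mass at most $\zeta$ outside $A$, by (9).
2. Since $|U|\le m$, we have $\mathrm{TV}(\sigma_\beta,\sigma_{\beta+1/K})=O(m/K)$.
3. From any state in $A$, a sweep selects $h=0$ with probability at least $1/2$. So two chains in $A$ can be coupled to meet in one sweep with probability at least $1/2$.

A chain started in $A$ leaves it during the run with probability at most $K\zeta$, which is exponentially small. Thus the distance $e_k$ from the law of $\mathbf x_k$ to $\sigma_{\beta_k}$ satisfies $e_k\le e_{k-1}/2+O(m^{-3})$. Given any $\mathbf x_j\in A$, it follows that $e_k\le2^{j-k}+O(m^{-3})$ for $k\ge j$.

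Let $\mathcal Z_a$ be the number of states of the star. Its log weight is $\log\mathcal Z_a+K^{-1}\sum_{k<K}U(\mathbf x_k)$. The bound on $e_k$ gives

$$\operatorname{Cov}\big(U(\mathbf x_j),U(\mathbf x_k)\big)=O\big(m^22^{j-k}+1/m\big),$$

so the log weight has variance $O(1/m)$. Since $\mathbb E_{\sigma_\beta}U$ is monotone in $\beta$ and bounded by $m$, the mean of the log weight is

$$\log\mathcal Z_a+\int_0^1\mathbb E_{\sigma_\beta}U\,d\beta+O(m^{-2})=\log\mathcal Z_b+\log\frac{p_b(A)}{p_a(A)}+O(m^{-2}).$$

Here $p_b(A)/p_a(A)$ differs from $1-\varepsilon$ by $e^{-\Omega(m)}$.

Summing over the $N$ independent stars, the variance is $O(N/m)\to0$, and $N\log(1-\varepsilon)\to-1/100$. So $w/\mathcal Z_b\to e^{-1/100}$ in probability. □

### Proof of Lemma 2 from Section 4.1

Consider any conditional law of the form

$$\kappa(x_2,x_3\mid x_1,x_4)=\frac{\exp(b_2x_2+b_3x_3+J_1x_1x_2+J_2x_2x_3+J_3x_3x_4)}{Y_{x_1x_4}}.$$

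Feasibility fixes the mean of the exponent. The law $\pi_t$ gives mass $t/2$ to each of $01$ and $10$, mass $\mu-t/2$ to $11$, and the rest to $00$. So every feasible $P$ of length $t$ satisfies

$$H_P(x_2,x_3\mid x_1,x_4)+\mathrm D_{\mathrm{KL}}(P\|\pi_t\kappa)=-\mathbb E_P\log\kappa=C_\kappa-\lambda_\kappa t,\tag{13}$$

where $C_\kappa$ depends only on $\kappa$ and $\nu$, and

$$\lambda_\kappa=\frac12\log\frac{Y_{00}Y_{11}}{Y_{01}Y_{10}}.$$

The matrix $Y$ is a product of positive diagonal matrices and the three matrices $\left(\begin{smallmatrix}1&1\\1&e^{J_i}\end{smallmatrix}\right)$. Taking determinants shows that $\lambda_\kappa$ has the sign of $J_1J_2J_3$.

*Choice of $\kappa$.* Draw four coordinates from the mixture $(1-\beta)p_a+\beta p_b$, and with probability $2/3$ overwrite $x_4$ by $x_1$. This law is strictly positive, feasible and of length $d$.

Let $Q$ be the model on the 4-cycle with the same moments. Take $\kappa$ to be its conditional law given $x_1,x_4$, so that $Q=\pi_d\kappa$. Then (13) gives (4), with $\lambda=\lambda_\kappa$ and $f=H_Q(x_2,x_3\mid x_1,x_4)$.

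*Positivity of $\lambda$.* By symmetry, the feasible model on a triangle has a common bias $b$ and a common weight $J$. With $\varphi(z)=\log(1+e^z)$, the log odds ratio of one of its edges is

$$J+\big[\varphi(b+2J)-\varphi(b+J)\big]+\big[\varphi(b)-\varphi(b+J)\big].$$

If $J\le0$, the first bracket is at most $0$ and the second is at most $|J|$. The log odds ratio would then be nonpositive, contradicting the positive correlation of $\nu$. So $J>0$.

Let $\kappa_0$ have both biases equal to $b$ and all three weights equal to $J$. Then $\lambda_{\kappa_0}>0$. Setting $x_4=x_1$ turns the triangle model into the feasible law $\pi_0\kappa_0$, of length zero. Let $f_0$ be its conditional entropy.

Applying (13) with $\kappa_0$ to $Q$ gives $f\le f_0-\lambda_{\kappa_0}d$. Applying (4) to $\pi_0\kappa_0$ gives $f_0\le f+\lambda d$. Hence $\lambda\ge\lambda_{\kappa_0}>0$.

*Inequality (5).* Since $\lambda>0$, the weights $J_2$ and $J_3$ of $\kappa$ are nonzero. The same determinant calculation, applied to the path $x_2,x_3,x_4$, shows that

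$$\omega:=\tfrac12\big|\kappa(x_2=1\mid1,0)-\kappa(x_2=1\mid1,1)\big|>0.$$

Under $\pi_t\kappa$, the probability that $x_1=x_2=1$ is affine in $t$ with slope $\pm\omega$, and it equals $\nu(1,1)$ at $t=d$. Under any feasible $P$ it equals $\nu(1,1)$. This proves (5). □

### Proof of Lemma 3 from Section 4.2

We use the following result (Petrank, 1994; the regular version is from Feige et al., 2002). For some $\epsilon_1>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $F$ from those in which every 3-coloring leaves at least an $\epsilon_1$ fraction of the edges monochromatic.

For each vertex $v$ of $F$, create vertices $v_0,\dots,v_3$. For each edge $e=uv$, create vertices $e_1,e_2,e_3$ and a block of 51 edges. The block contains the three edges $u_iv_i$ for $i=1,2,3$, and two copies of the complete graph on each of

$$\{u_0,u_1,u_2,u_3\},\quad\{v_0,v_1,v_2,v_3\},\quad\{u_0,e_1,e_2,e_3\},\quad\{v_0,e_1,e_2,e_3\}.$$

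The resulting multigraph $\Gamma$ has degrees between 2 and 60.

Suppose $\chi$ is a proper 3-coloring of $F$. Give $v_i$ the color $i+\chi(v)\bmod3$ and $e_i$ the color $i\bmod3$, for $i=1,2,3$. Give every $v_0$ a fourth color. This properly colors $\Gamma$.

Now consider any cut of $\Gamma$. It contains four edges of a $K_4$ that it splits evenly, and at most three edges of any other $K_4$. If $\{v_0,\dots,v_3\}$ is split evenly, let $\chi(v)\in\{1,2,3\}$ be the index of the vertex on the same side as $v_0$. Otherwise choose $\chi(v)$ arbitrarily.

If one of the four sets of a block is split unevenly, the block has at most $30+3=33$ cut edges. If all four are split evenly, then $u_0$ and $v_0$ lie on the same side. In that case the block has 34 cut edges if $\chi(u)\ne\chi(v)$, and 32 otherwise.

Thus $\operatorname{mc}(\Gamma)\le34/51=2/3$ always, and each monochromatic edge of $F$ loses at least one cut edge. The lemma follows with $\epsilon_0=\epsilon_1/51$. □
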